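# Exact limits of primal recovery from dual subgradient methods with nonincreasing step lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** A dual subgradient method yields approximate primal solutions as convex combinations of its subproblem solutions. We determine how nearly feasible these can be guaranteed to be. We consider convex programs with a Slater point and any number of constraints, where the constraint vector has norm at most $G$ and a dual solution lies within distance $R$ of the starting point. For any predetermined nonincreasing step lengths and any number $t\ge2$ of iterations, we find the least worst-case constraint violation exactly. We give weights that guarantee it and a linear program on which no weights do better. For harmonic step lengths, let $A_t$ be the sum of the first $t$ of them, let $B$ be the sum of all their squares, and put $S=(R^2+G^2B)^{1/2}$. The optimal violation is then asymptotic to $(R+S)/(2A_t)$. The worst cases of Shor's rule and of the $s^k$-rule of Gustavsson, Patriksson and Strömberg are asymptotic to $(R+S)/A_t$ and $S/A_t$, the latter for every fixed $k$. Thus neither rule is optimal. We prove that their midpoint is asymptotically optimal.

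## 1 Introduction and motivation

When a Lagrangian dual is solved by subgradient optimization, the subproblem solutions usually violate the relaxed constraints however long the method is run. The standard remedy is to average them, which produces an *ergodic sequence*. The averaging weights do not affect the dual iterations, so they can be designed freely. We ask how much this freedom is worth.

Shor [12] weights each subproblem solution by its step length, while Larsson and Liu [8] use equal weights. Sherali and Choi [11] give general conditions for convergence in linear programming, and Larsson et al. [9] treat the two basic rules for convex programs. Gustavsson et al. [5] unify these results and propose the $s^k$-rule, which favors late solutions and performs well in their experiments. They leave open how the rates of infeasibility and suboptimality depend on the weights. For constant step lengths and equal weights, upper bounds on both are given by Nedić and Ozdaglar [10].

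Exact worst cases are known for some other outputs of the subgradient method. Zamani and Glineur [13] determine the objective error of the last iterate for constant step lengths. Zhu et al. [14] study the best objective value in the convex hull of the iterates and find sharp asymptotic constants for two families of step lengths. Grimmer and Wang [3] show that objective guarantees for unconstrained methods extend to primal–dual gaps. Primal feasibility depends on the convex hull of the *subgradients*, and to our knowledge its exact worst case has not been determined.

This paper determines it for every iteration count and all predetermined nonincreasing step lengths, over convex programs with a Slater point, given bounds $R$ and $G$, and any number of constraints (Theorem 1). The lower bound holds even for weights that are chosen after the run or are allowed to be negative. For square-summable step lengths with a divergent sum, the answer is asymptotically one half of the classical bound (Corollary 2). For harmonic step lengths, we also find the exact asymptotic worst case of every mixture of Shor's rule and the $s^k$-rule (Theorem 2). The $s^k$-rule misses the optimum by a factor between one and two, and the equal mixture attains it.

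Section 2 fixes the problem class and the error measures. Section 3 constructs the optimal weights and the matching linear program. Section 4 analyzes the $s^k$-rule and compares the results with earlier work. Section 5 lists what remains open.

## 2 Background

Let $f$ and $h_1,\dots,h_m$ be finite convex functions on a Euclidean space, let $X$ be a compact convex subset of that space, and consider

$$f^*:=\min\{f(x): h(x)\le 0,\ x\in X\}.\tag{1}$$

Write $\mathcal L(x,u):=f(x)+u^Th(x)$ and $\theta(u):=\min_{x\in X}\mathcal L(x,u)$. The set of minimizers is $X(u)$, and $U^*$ is the set of maximizers of $\theta$ on $\mathbb R^m_+$. All norms are Euclidean. The *violation* of $x$ is $\operatorname{viol}(x):=\|[h(x)]_+\|$.

### 2.1 Subgradient optimization

Given $u^0\ge0$ and predetermined step lengths $\alpha_s>0$, the method is

$$x^s\in X(u^s),\qquad u^{s+1}=[u^s+\alpha_sh(x^s)]_+,\qquad s=0,1,\dots.\tag{2}$$

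Fix $R,G>0$.

**Assumption 1** (Slater condition and bounds) *Some $x\in X$ satisfies $h(x)<0$. Moreover, $\|h(x)\|\le G$ on $X$ and $\operatorname{dist}(u^0,U^*)\le R$.*

Slater's condition ensures that $U^*\neq\emptyset$ and that $\theta=f^*$ on $U^*$ [1, Sect. 6.2]. We denote by $u^*$ a point of $U^*$ within distance $R$ of $u^0$, and put

$$A_t:=\sum_{s<t}\alpha_s,\qquad B_t:=\sum_{s<t}\alpha_s^2,\qquad S_t:=\sqrt{R^2+G^2B_t}.$$

When $B_t$ is bounded, $B$ and $S$ denote the limits of $B_t$ and $S_t$. Since the projection is nonexpansive, every $u\ge0$ satisfies

$$\|u^{s+1}-u\|^2\le\|u^s-u\|^2-2\alpha_s\big(\mathcal L(x^s,u)-\theta(u^s)\big)+\alpha_s^2G^2.\tag{3}$$

In particular, $\|u^t-u^*\|\le S_t$.

### 2.2 Worst-case measures

A *run* consists of a program (1) of any size, a starting point, and iterates (2), such that Assumption 1 holds. For $\mu=(\mu_0,\dots,\mu_{t-1})$ in the unit simplex $\Delta_t$, let $\bar x(\mu):=\sum_s\mu_sx^s$. Define

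$$E_t(\mu):=\sup_{\rm runs}\operatorname{viol}(\bar x(\mu)),\qquad E_t^*:=\sup_{\rm runs}\ \min_{\mu\in\Delta_t}\operatorname{viol}(\bar x(\mu)).$$

In $E_t^*$ the weights may depend on the whole run, so $E_t^*\le E_t(\mu)$ for every $\mu$.

To include suboptimality, fix $\rho>0$ and consider the runs with $u^0=0$ and $R=\rho$. We define $W_t(\mu)$ and $W_t^*$ in the same way, with the violation replaced by the exact penalty gap

$$f(x)+\rho\operatorname{viol}(x)-f^*=\max_{u\ge0,\ \|u\|\le\rho}\mathcal L(x,u)-f^*.$$

For Shor's weights $\mu_s=\alpha_s/A_t$ we have $h(\bar x(\mu))\le(u^t-u^0)/A_t$. This and (3) give the classical bounds

$$E_t(\mu)\le\frac{R+S_t}{A_t},\qquad W_t(\mu)\le\frac{\rho^2+G^2B_t}{2A_t}.\tag{4}$$

Our examples are built with the following interpolation lemma.

**Lemma 1** (realization by a linear program) *Let $h^0,\dots,h^{t-1}\in\mathbb R^m$ have norm at most $G$. Let $u^0,u^*\in\mathbb R^m$ satisfy $\|u^0-u^*\|\le R$, and put $u^{s+1}:=u^s+\alpha_sh^s$. Suppose that*

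$$(h^j)^T(u^*-u^j)\ge\max\{0,\ (h^i)^T(u^*-u^j)\},\qquad 0\le i,j<t.\tag{5}$$

*(a) If $u^*,u^0,\dots,u^{t-1}\ge0$, then some run on a linear program over a simplex has the dual iterates $u^0,\dots,u^{t-1}$, with $h(x^s)=h^s$ and $f(x^s)=f^*-(u^*)^Th^s$ for $s<t$.*

*(b) Whatever the signs, $E_t(\mu)\ge\|\sum_s\mu_sh^s\|$ for all $\mu\in\Delta_t$.*

*Proof* Let $X$ be a simplex with vertices $x^0,\dots,x^{t-1},x^*,\tilde x$. Let $(f,h)$ be affine, with the values

$$(-(u^*)^Th^s,\ h^s)\ \text{ at }x^s,\qquad(0,0)\ \text{ at }x^*,\qquad(C,\,-Gm^{-1/2}\mathbf 1)\ \text{ at }\tilde x.$$

Then $\tilde x$ is a Slater point. Take $C$ so large that $\mathcal L(\tilde x,\cdot)>0$ at $u^*,u^0,\dots,u^{t-1}$. Since $\mathcal L(x^i,u)=-(h^i)^T(u^*-u)$, condition (5) gives $x^j\in X(u^j)$. Also $\theta(u^*)=0=f(x^*)$, so $u^*\in U^*$ and $f^*=0$. This proves (a).

Condition (5) is preserved by orthogonal maps and by translating all the points $u^s,u^*$ together. We may therefore make $\sum_s\mu_sh^s$ and all these points nonnegative. Then (b) follows from (a). □

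## 3 Optimal convexity weights

Throughout this section $n:=t-1\ge1$. For a nonnegative vector $\mu=(\mu_0,\dots,\mu_n)$, define

$$M_s:=\sum_{i=s}^n\mu_i,\qquad\gamma_s:=\frac{\mu_s}{\alpha_s}\ \ (s<n),\qquad P_j:=\gamma_{j-1}M_j\ \ (1\le j\le n),\qquad P_{n+1}:=0.$$

Expanding the square of $M_0$ gives

$$M_0^2=\|\mu\|^2+2\sum_{s<n}\alpha_sP_{s+1}.\tag{6}$$

We use two conditions on the weights:

**C1:** $\gamma_0\le\gamma_1\le\dots\le\gamma_{n-1}$;

**C2:** $P_1\ge P_2\ge\dots\ge P_n$.

Condition C1 is condition A1 of [5] without its last inequality. That inequality involves $\alpha_n$, which has no influence on $x^0,\dots,x^n$. Condition C2 limits the growth of $\gamma_s$ in terms of the weight that remains. For $\mu\in\Delta_t$, let

$$\Phi(\mu):=RP_1+\sqrt{R^2P_1^2+G^2\|\mu\|^2},$$

which is the positive root of $\xi^2-2RP_1\xi-G^2\|\mu\|^2$.

### 3.1 An upper bound

The next proof applies the moving reference point of Zamani and Glineur [13, Lemma 2.1] to the Lagrange function.

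**Proposition 1** (guarantee under C1 and C2) *If $\mu\in\Delta_t$ satisfies C1 and C2, then $E_t(\mu)\le\Phi(\mu)$. If also $P_1>0$, then every run and every $u\ge0$ satisfy*

$$\mathcal L(\bar x(\mu),u)-\max_{s\le n}\theta(u^s)\le\frac{P_1}{2}\|u^0-u\|^2+\frac{G^2\|\mu\|^2}{2P_1}.\tag{7}$$

*Proof* If $P_1=0$, then C2 and (6) give $\Phi(\mu)=G$, and the claim is trivial. Otherwise set $\gamma_{-1}:=P_1$ and $\gamma_n:=\gamma_{n-1}$, so that $0<\gamma_{-1}\le\dots\le\gamma_n$. Write $h^s:=h(x^s)$, and define

$$z^{-1}:=u,\qquad\gamma_sz^s:=\gamma_{s-1}z^{s-1}+(\gamma_s-\gamma_{s-1})u^s,$$

$$y^s:=\gamma_s(u^s-z^s)=\gamma_{s-1}(u^s-z^{s-1}).$$

Each $z^s$ is nonnegative, so $\|y^{s+1}\|\le\|y^s+\mu_sh^s\|$ for $s<n$. The same holds for $s=n$ with $y^{n+1}:=0$. Squaring and summing gives

$$-2\sum_s\mu_s(h^s)^Ty^s\le P_1^2\|u^0-u\|^2+G^2\|\mu\|^2.$$

The function $\mathcal L(x^s,\cdot)$ is affine, majorizes $\theta$, and equals $\theta$ at $u^s$. Hence

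$$-(h^s)^Ty^s\ge P_1\mathcal L(x^s,u)+\sum_{j=0}^s(\gamma_j-\gamma_{j-1})\theta(u^j)-\gamma_s\theta(u^s).$$

Multiply by $\mu_s$ and sum over $s$. The coefficient of $\theta(u^j)$ is $(\gamma_j-\gamma_{j-1})M_j-\gamma_j\mu_j$, which equals $0$ for $j=0$ and $P_{j+1}-P_j$ otherwise. By convexity of $\mathcal L(\cdot,u)$,

$$P_1\mathcal L(\bar x(\mu),u)-\sum_{j=1}^n(P_j-P_{j+1})\theta(u^j)\le\tfrac12\big(P_1^2\|u^0-u\|^2+G^2\|\mu\|^2\big).$$

The numbers $P_j-P_{j+1}$ are nonnegative and sum to $P_1$, which proves (7).

Let $\delta:=\operatorname{viol}(\bar x(\mu))$. We may assume that $\xi:=\delta/P_1-R>0$, since otherwise $\delta\le RP_1\le\Phi(\mu)$. The point $u=u^*+\xi[h(\bar x(\mu))]_+/\delta$ satisfies $\mathcal L(\bar x(\mu),u)\ge f^*+\xi\delta$ and $\|u^0-u\|\le\delta/P_1$. Then (7) gives $\delta^2-2RP_1\delta\le G^2\|\mu\|^2$, that is, $\delta\le\Phi(\mu)$. □

### 3.2 A linear program on which no weights do better

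We now minimize the bound subject to C2 alone:

$$v:=\min\{\Phi(\mu):\mu\in\Delta_t\text{ satisfies C2}\}.\tag{8}$$

The feasible set is compact and contains $(0,\dots,0,1)$, so $0<v\le G$. The optimality conditions of (8) will imply C1. They will also supply the dual function values of the worst program.

**Lemma 2** (structure of a minimizer) *Let the step lengths be nonincreasing. Among the minimizers in* (8), *let $\mu$ have the largest $\mu_n$.*

*(a) We have $\mu_n>0$, and $\beta_s:=\mu_s/M_{s+1}\le1$ for all $s<n$.*

*(b) Define $N_0:=G^2-v^2$, $F_0:=vR$, and, for $s<n$,*

$$N_{s+1}:=(1-\beta_s^2)N_s,\qquad F_{s+1}:=F_s+\alpha_s\big((1+\beta_s)N_s-G^2\big).\tag{9}$$

*Then $F_j\ge0$ for $1\le j\le n$, with equality whenever $P_j>P_{j+1}$.*

*(c) The weights $\mu$ satisfy C1.*

*Proof* By (6), the value of $\Phi$ on $\Delta_t$ depends only on $P=(P_1,\dots,P_n)$. Given any $P'\ge0$ and any $M_n'>0$, the recursion

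$$M_s'=M_{s+1}'+\frac{\alpha_sP_{s+1}'}{M_{s+1}'},\qquad s=n-1,\dots,0,\tag{10}$$

defines the tail sums of a nonnegative vector $\mu'$ whose $P$-vector is $P'$. The entries of $\mu'$ need not sum to one.

(a) If $\mu_n=0$, move the last positive weight to position $n$. This leaves $P$ unchanged and contradicts the choice of $\mu$.

Suppose next that $\mu_s>M_{s+1}$ for some $s<n$. Keep $P'=P$ in (10) and increase $M_n'$ from $M_n$. The number $M_{s+1}'$ varies continuously and is at least $M_n'$, so it equals $\mu_s$ for some $M_n'>M_n$. Since $\alpha_sP_{s+1}=\mu_sM_{s+1}$, we then have $M_s'=\mu_s+M_{s+1}=M_s$, and hence $M_0'=1$. Thus $\mu'$ is a minimizer with a larger last weight, again a contradiction.

(b) For vectors $\mu'$ generated by (10) with $P'$ nonincreasing, consider

$$\Psi(\mu'):=2vRP_1'+G^2\|\mu'\|^2-v^2(M_0')^2=2vRP_1'+N_0(M_0')^2-2G^2\sum_{s<n}\alpha_sP_{s+1}'.$$

This function is homogeneous of degree two in $\mu'$. Since $0<v\le\Phi(\mu'/M_0')$, we have $\Psi(\mu')\ge0=\Psi(\mu)$.

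Fix $j$, keep $M_n'=M_n$, and add $\varepsilon$ to each of $P_1,\dots,P_j$. This is admissible for $\varepsilon\ge0$, and also for small $\varepsilon<0$ if $P_j>P_{j+1}$. By (10), the numbers $Z_s:=(M_s')^2$ satisfy

$$Z_s=Z_{s+1}+2\alpha_sP_{s+1}'+(\alpha_sP_{s+1}')^2/Z_{s+1}.$$

At $\varepsilon=0$ we have $\alpha_sP_{s+1}/Z_{s+1}=\beta_s$. The derivatives with respect to $\varepsilon$ at zero therefore satisfy $\dot Z_j=0$ and

$$\dot Z_s=(1-\beta_s^2)\dot Z_{s+1}+2\alpha_s(1+\beta_s),\qquad s<j.$$

Multiplying by $N_s$ and summing gives $N_0\dot Z_0=2\sum_{s<j}\alpha_s(1+\beta_s)N_s$. Hence $\dot\Psi=2F_j$, and (b) follows because $\Psi$ is minimal at $\varepsilon=0$.

(c) Let $1\le j<n$. If $P_j=P_{j+1}$, then $\gamma_{j-1}M_j=\gamma_jM_{j+1}\le\gamma_jM_j$, as required. Otherwise $F_j=0$ while $F_{j-1},F_{j+1}\ge0$, so (9) gives

$$(1+\beta_{j-1})N_{j-1}\le G^2\le(1+\beta_j)(1-\beta_{j-1}^2)N_{j-1}.$$

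It follows that $N_{j-1}>0$ and

$$1\le(1+\beta_j)(1-\beta_{j-1})=\frac{M_j-\mu_{j-1}}{M_{j+1}}.$$

Thus $\mu_{j-1}\le\mu_j$. Since $\alpha_j\le\alpha_{j-1}$, we obtain $\gamma_{j-1}\le\gamma_j$. □

**Theorem 1** (exact limit of primal recovery) *Let the step lengths be predetermined and nonincreasing, and let $t\ge2$. Over the runs satisfying Assumption 1,*

$$E_t^*=\min_{\mu\in\Delta_t}E_t(\mu)=v,$$

*where $v$ is given by* (8). *The weights of Lemma 2 attain the minimum. Moreover, there is a run from $u^0=0$, on a linear program with $t$ relaxed constraints, in which every affine combination $x$ of $x^0,\dots,x^{t-1}$ satisfies*

$$h_1(x)=v\qquad\text{and}\qquad f(x)=f^*-Rv.$$

*Proof* Take $\mu$ from Lemma 2. Proposition 1 gives $E_t^*\le E_t(\mu)\le v$, so it remains to construct the run.

Let $e,e_0,\dots,e_{n-1}$ be the unit vectors of $\mathbb R^t$, in this order, and put $e_n:=0$. By Lemma 2(a), all $N_s$ are nonnegative. Set $u^0:=0$, $u^*:=Re$, and

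$$h^j:=ve+\sqrt{N_j}\,e_j-\sum_{s<j}\beta_s\sqrt{N_s}\,e_s,\qquad j=0,\dots,n.$$

Since $\beta_s^2N_s=N_s-N_{s+1}$, we have

$$v^2+\sum_{s<j}\beta_s^2N_s=G^2-N_j,\tag{11}$$

and hence $\|h^j\|\le G$. The points $u^j$ of Lemma 1 are

$$u^j=vA_je+\sum_{s<j}\lambda_{sj}\sqrt{N_s}\,e_s,\qquad\lambda_{sj}:=\alpha_s-\beta_s(A_j-A_{s+1}).$$

For $s<j\le n$, condition C1 gives

$$\lambda_{sj}=\frac{\alpha_s}{M_{s+1}}\Big(M_{s+1}-\gamma_s\sum_{i=s+1}^{j-1}\alpha_i\Big)\ge\frac{\alpha_sM_j}{M_{s+1}}>0.$$

In particular, $u^j\ge0$.

We verify (5). For $i>j$, the vector $h^i-h^j$ lies in the span of $e_j,\dots,e_i$, so it is orthogonal to $u^*-u^j$. For $i<j$,

$$(h^j-h^i)^T(u^*-u^j)=N_i\lambda_{ij}+\sum_{s=i}^{j-1}\beta_sN_s\lambda_{sj}\ge0.\tag{12}$$

Finally,

$$(h^j)^T(u^*-u^j)=v(R-vA_j)+\sum_{s<j}\beta_sN_s\lambda_{sj}.$$

This expression equals $vR$ at $j=0$. By (11), it changes by $\alpha_j((1+\beta_j)N_j-G^2)$ from $j$ to $j+1$. It therefore equals $F_j$, which is nonnegative by Lemma 2(b).

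Lemma 1(a) now gives a run with $h_1(x^s)=v$ and $f(x^s)=f^*-Rv$ for all $s\le n$. Both functions are affine, which completes the proof. □

*Remark 1* The lower bound does not depend on ties in the subproblems. If $N_i=0$, then $h^i=\dots=h^n$, and we keep only the first of these vertices. Now lower the cost of each remaining vertex $x^i$ by $\varepsilon(t-i)$. Inequality (12) is strict when $N_i>0$. Hence, for small $\varepsilon>0$, the first $t$ subproblems have unique solutions, with the same vectors $h^j$. The point $(R+\varepsilon t/v)e$ is dual optimal, and $v$ is continuous in $R$. Restricting to runs without ties in the first $t$ subproblems therefore leaves $E_t^*$ unchanged. □

*Remark 2* The optimum can be computed by bisection on a second-order cone system of size $O(t)$. For $\xi>0$, we have $v\le\xi$ if and only if there are $P_1\ge\dots\ge P_n\ge0$ and $Z\ge0$, with $Z_0=1$, such that

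$$(Z_{s+1}+\alpha_sP_{s+1})^2\le Z_sZ_{s+1}\ \ (s<n),\qquad2\xi RP_1+G^2\Big(1-2\sum_{s<n}\alpha_sP_{s+1}\Big)\le\xi^2.$$

Given weights, take $Z_s=M_s^2$. Conversely, put $M_0=1$ and let $M_{s+1}$ be the larger root $\zeta$ of $\zeta(M_s-\zeta)=\alpha_sP_{s+1}$. By induction, this root exists and is at least $\sqrt{Z_{s+1}}$. □

### 3.3 The optimal rate in the limit

Theorem 1 shows that the first bound in (4) is never much more than twice the optimum, once the optimum is small compared with $G$.

**Corollary 1** (explicit lower bound) *For nonincreasing step lengths and $t\ge2$,*

$$E_t^*\ge\Big(1-\frac{(E_t^*)^2}{G^2}\Big)\frac{R+S_{t-1}}{2A_{t-1}}.$$

*Proof* The weights of Lemma 2 satisfy $\mu_s\ge\alpha_sP_1$ for $s<n$, by C1. Hence $v\ge P_1(R+S_n)$. By (6) and C2, $2A_nP_1\ge1-\|\mu\|^2\ge1-v^2/G^2$. □

The full factor two is gained when most of $B_t$ comes from early iterations, in the sense that

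$$\sum_{s<t:\ A_{s+1}>\varepsilon A_t}\alpha_s^2=o(B_t)\qquad\text{for every }\varepsilon>0.\tag{13}$$

This holds whenever $A_t\to\infty$ and $B<\infty$. It also holds for $\alpha_s=a/\sqrt{s+1}$.

**Corollary 2** (half of the classical bounds) *Let the step lengths be nonincreasing and satisfy* (13), *with $A_t\to\infty$. Then*

$$E_t^*\sim\frac{R+S_t}{2A_t}.$$

*If also $B<\infty$ and $\rho>G\sqrt B$, then $W_t^*\sim(\rho^2+G^2B)/(4A_t)$.*

*Proof* Since $B_t\le\alpha_0A_t$, the bound (4) gives $E_t^*\to0$. The lower estimate for $E_t^*$ then follows from Corollary 1.

For the upper estimate, fix $\varepsilon\in(0,1/3)$. Let $J$ be the largest index with $L:=A_t-A_J\ge\varepsilon A_t$, so that $L/A_t\to\varepsilon$. Define, backwards,

$$\mu_s':=\alpha_s\ \ (J\le s\le n),\qquad\mu_s':=\alpha_sL/M_{s+1}'\ \ (s<J),\qquad\mu:=\mu'/M_0'.$$

Then $\gamma_s'=\min\{1,L/M_{s+1}'\}$ and $P_j'=\min\{L,M_j'\}$, so C1 and C2 hold. For $s<J$ we have $(M_s')^2\ge(M_{s+1}')^2+2\alpha_sL$, whence

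$$(M_s')^2\ge L(2A_t-L-2A_s),\qquad s\le J.$$

Put $\kappa:=1/(2-3\varepsilon)$. For large $t$, every index with $A_{s+1}\le\varepsilon A_t$ satisfies $s<J$ and

$$\mu_s/\alpha_s\le L/(M_{s+1}')^2\le(\kappa+o(1))/A_t.$$

Every other index satisfies $\mu_s/\alpha_s\le1/L\le1/(\varepsilon A_t)$. By (13),

$$P_1\le\frac{\kappa+o(1)}{A_t},\qquad\|\mu\|^2\le\frac{(\kappa^2+o(1))B_t}{A_t^2}.$$

Proposition 1 and $\varepsilon\to0$ give the first claim.

Now let $B<\infty$. Identity (6) gives $P_1\ge(1-o(1))/(2A_t)$, so (7) yields $\limsup A_tW_t^*\le\kappa\rho^2/2+\kappa^2G^2B$. As $\varepsilon\to0$, this tends to $(\rho^2+G^2B)/4$.

For the reverse inequality, apply Theorem 1 with $R=(\rho^2-G^2B)/(2\rho)\in(0,\rho)$. Then $R+S=\rho$. Every convex combination in that run has penalty gap at least $(\rho-R)v\sim(\rho^2+G^2B)/(4A_t)$. □

## 4 The $s^k$-rule with harmonic series step lengths

In this section $\alpha_s=a/(b+cs)$ with $a,b,c>0$. Thus $A_t=(a/c)\log t+O(1)$ and $B<\infty$.

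**Definition 1** (the mixed rule) For fixed $k\ge0$ and $\eta\in[0,1]$, let

$$\mu_s^t:=\eta\,\frac{\alpha_s}{A_t}+(1-\eta)\nu_s,\qquad\nu_s:=\frac{(s+1)^k}{\sum_{l<t}(l+1)^k},\qquad s<t.$$

The case $\eta=0$ is the $s^k$-rule, and $\eta=1$ is Shor's rule. We call $\eta=1/2$ the *midpoint rule*. It is computed from two running averages and needs no knowledge of $R$, $G$, or the stopping time.

### 4.1 Lower bounds

The example has three stages. The early steps carry the dual iterate to a distance of almost $S$ from $u^*$. The iterate then turns around $u^*$ with almost no loss of distance. Finally, it either stops or moves slowly to $u^*$.

**Proposition 2** (lower bound for the mixed rule) *We have $\liminf_tA_tE_t(\mu^t)\ge\eta R+\max\{\eta,1-\eta\}S$.*

*Proof* We apply Lemma 1(b) with $u^*=0$ and $u^0=-Re$. Fix integers $q\ge1$ and $K\ge3$, an angle $\vartheta\in(0,\pi)$, and orthonormal vectors $e,e_0,\dots,e_{q-1}$. Write $D_j:=-(h^j)^Tu^j$.

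*Stage 1.* For $s<q$, let $h^s:=\varepsilon e+G'e_s$, where $0<\varepsilon<\min\{G,R/A_q\}$ and $G':=\sqrt{G^2-\varepsilon^2}$. For $i,j<q$,

$$-(h^i)^Tu^j\le\varepsilon(R-\varepsilon A_j)=D_j,\qquad D_j>0.$$

The stage ends at

$$z^0:=u^q=-(R-\varepsilon A_q)e+G'\sqrt{B_q}\,e',\qquad e':=B_q^{-1/2}\sum_{s<q}\alpha_se_s.$$

Let $\mathcal C$ be the planar cone generated by $z^0$ and $e\cos\vartheta+e'\sin\vartheta$. Its angle is less than $\pi$. For small $\varepsilon$, each $h^s$ with $s<q$ has a positive inner product with both generators, so $(h^s)^Tu\ge0$ on $\mathcal C$.

*Stage 2.* If $\mathcal C$ is a ray, skip this stage and put $z^K:=z^0$. Otherwise divide $\mathcal C$ into $K$ equal sectors by rays numbered $0,\dots,K$, with $z^0$ on ray $0$. Let $z^l$ be the projection of $z^{l-1}$ onto ray $l$. Then $\|z^K\|\ge\|z^0\|\cos^K(\pi/K)$.

For $l=1,\dots,K$, take the next block of indices, with total step length $\Lambda_l$, and set $h^s:=(z^l-z^{l-1})/\Lambda_l$ on it. This vector is orthogonal to $z^l$, so $D_s>0$ throughout the block. It also has a nonnegative inner product with every point of $\mathcal C$ between rays $l$ and $K$. Since $A_t\to\infty$, we can choose the blocks successively so long that

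$$\|h^s\|\le\min\{G,\ D_j/S\}\quad\text{for every }j\text{ preceding the block of }s.\tag{14}$$

*Stage 3.* Let $r$ be the first unused index, which does not depend on $t$. Choose $\chi\in\{0,1\}$ and put $h^s:=-\chi z^K/(A_t-A_r)$ on the final block $r\le s<t$. Here the iterates lie on the segment $[0,z^K]$ and $D_s\ge0$. For large $t$, (14) holds on this block too.

Condition (5) now holds for all $i,j$. It was checked within Stage 1, and it is trivial within a block. If $i$ belongs to an earlier stage or block than $j$, then $-(h^i)^Tu^j\le0\le D_j$. If $i$ belongs to a later one, use (14) and $\|u^j\|\le S$.

Since $\nu_s$ is nondecreasing, $A_t\sum_{s<r}\nu_s\le A_tr/t\to0$. Hence

$$A_t\sum_s\mu_s^th^s\longrightarrow\begin{cases}\eta(Re+z^K),&\chi=0,\\ \eta Re-(1-\eta)z^K,&\chi=1.\end{cases}$$

Taking $q$ and $K$ large and then $\varepsilon$ small brings $\|z^K\|$ arbitrarily close to $S$. With $\chi=0$ and $\vartheta$ near $0$, the norm of the limit approaches $\eta(R+S)$. With $\chi=1$ and $\vartheta$ near $\pi$, it approaches $\eta R+(1-\eta)S$. □

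### 4.2 Matching upper bounds

We compare the late iterates with those of the proximal point method. Given a run and an index $\sigma$, put $w^\sigma:=u^\sigma$ and, for $s\ge\sigma$,

$$w^{s+1}:=\operatorname*{argmax}_{w\ge0}\Big\{\theta(w)-\frac{\|w-w^s\|^2}{2\alpha_s}\Big\},\qquad p^s:=\frac{w^{s+1}-w^s}{\alpha_s},\qquad T_s:=A_{s+1}-A_\sigma.$$

The estimates on $p^s$ below follow Güler [4].

**Lemma 3** (proximal comparison) *The norms $\|p^s\|$ are nonincreasing, and for $s\ge\sigma$:*

*(a) $\|u^s-w^s\|^2\le G^2\sum_{i\ge\sigma}\alpha_i^2$;*

*(b) $(p^s)^T(w^{s+1}-u^*)\le0$ and $T_s^2\|p^s\|^2+\|w^{s+1}-u^*\|^2\le S^2$;*

*(c) $\sum_{i=\sigma}^s\alpha_i(f^*-\theta(w^i))\ge\frac12T_s^2\|p^s\|^2$.*

*Proof* Optimality of $w^{s+1}$ gives, for all $u\ge0$,

$$\theta(u)\le\theta(w^{s+1})+(p^s)^T(u-w^{s+1}),\tag{15}$$

and therefore

$$\|w^{s+1}-u\|^2\le\|w^s-u\|^2-2\alpha_s\big(\theta(u)-\theta(w^{s+1})\big)-\alpha_s^2\|p^s\|^2.\tag{16}$$

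Add (3) at $u=w^{s+1}$ to (16) at $u=u^s$, and use $\mathcal L(x^s,\cdot)\ge\theta$. This gives $\|u^{s+1}-w^{s+1}\|^2\le\|u^s-w^s\|^2+\alpha_s^2G^2$, and hence (a).

Two applications of (15) give

$$\alpha_{s+1}\|p^{s+1}\|^2\le\theta(w^{s+2})-\theta(w^{s+1})\le\alpha_{s+1}(p^s)^Tp^{s+1},$$

so the norms are nonincreasing. By (15), step $l$ increases $\theta$ by at least $\alpha_l\|p^l\|^2$. Thus

$$f^*-\theta(w^i)\ge\|p^s\|^2\sum_{l=i}^s\alpha_l,\qquad\sigma\le i\le s+1,$$

which implies (c). Inserting this bound into (16) at $u=u^*$ and summing gives

$$\|w^\sigma-u^*\|^2-\|w^{s+1}-u^*\|^2\ge\|p^s\|^2\sum_{i=\sigma}^s\Big(\alpha_i^2+2\alpha_i\sum_{l=i+1}^s\alpha_l\Big)=T_s^2\|p^s\|^2.$$

This is the second part of (b). The first part is (15) at $u=u^*$. □

**Theorem 2** (exact asymptotic worst cases) *Let the step lengths be harmonic, and let $\mu^t$ be given by Definition 1 with $k\ge0$ and $\eta\in[0,1]$ fixed. Over the runs satisfying Assumption 1,*

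$$\lim_{t\to\infty}A_tE_t(\mu^t)=\eta R+\max\{\eta,1-\eta\}S.$$

*The midpoint rule satisfies $E_t(\mu^t)\sim E_t^*$. For every $\rho>G\sqrt B$, it also satisfies $W_t(\mu^t)\sim W_t^*$.*

*Proof* All error terms below are uniform over runs. Take $\sigma:=\lceil A_t^3\rceil$ and $\ell:=\lceil t/A_t^2\rceil$, so that $\sigma<\ell<t$ for large $t$. Both $A_\sigma$ and $A_t-A_\ell$ are $O(\log A_t)$. Moreover,

$$\sum_{s<\ell}\nu_s\le\ell/t=O(A_t^{-2}),\qquad\sup_{s\ge\sigma}\|u^s-w^s\|=O(A_t^{-3/2}).$$

For $\ell\le s<t$ we have $T_s/A_t\to1$, so Lemma 3(b) gives $\|p^s\|=O(1/A_t)$. It follows that $w^s=u^t+o(1)$ for $\ell\le s\le t$.

The ratios $\nu_s/\alpha_s$ are nondecreasing in $s$. They are uniformly bounded, because $\nu_{t-1}\le(k+1)/t$. Summation by parts therefore gives, for any scalar or vector sequence $g^s$,

$$\Big\|\sum_{s=\ell}^{t-1}\nu_s\frac{g^{s+1}-g^s}{\alpha_s}\Big\|=O\Big(\max_{\ell\le s\le t}\|g^s\|\Big).\tag{17}$$

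*Violation.* Put $d^s:=(u^{s+1}-u^s)/\alpha_s$. Then $d^s\ge h(x^s)$ and $\|d^s\|\le G$, so $\operatorname{viol}(\bar x(\mu^t))\le\|\sum_s\mu_s^td^s\|$. By (17) with $g^s=u^s-w^s$,

$$\begin{aligned}A_t\sum_s\mu_s^td^s&=\eta(u^t-u^0)+(1-\eta)A_t\sum_{s=\ell}^{t-1}\nu_sp^s+o(1)\\&=\eta(u^*-u^0)+\sum_{s=\ell}^{t-1}\nu_s\big[\eta(w^{s+1}-u^*)+(1-\eta)T_sp^s\big]+o(1).\end{aligned}$$

By Lemma 3(b), each bracket has norm at most $\max\{\eta,1-\eta\}S$. Together with Proposition 2, this proves the limit. For $\eta=1/2$ it agrees with Corollary 2.

*Penalty gap.* Let $\eta=1/2$, $u^0=0$, and $R=\rho$. Take $u\ge0$ with $\|u\|\le\rho$, and put $\xi:=\|u^t-u\|$ and $\zeta:=A_t\|p^\ell\|$. Both numbers are bounded. Sum (3), and apply Lemma 3(c) at $s=\ell$ together with the fact that $\theta$ is $G$-Lipschitz. This gives

$$\sum_{s<t}\alpha_s\big(\mathcal L(x^s,u)-f^*\big)\le\tfrac12\big(\rho^2+G^2B-\xi^2-\zeta^2\big)+o(1).$$

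For $s<\ell$ we have $\mathcal L(x^s,u)-f^*\le G\|u-u^s\|=O(1)$. For $s\ge\ell$ we use (3), the limit $\alpha_\ell A_t\to0$, and (17) with $g^s=\|u^s-u\|^2-\|w^s-u\|^2$. We obtain

$$A_t\sum_{s<t}\nu_s\big(\mathcal L(x^s,u)-f^*\big)\le A_t\sum_{s=\ell}^{t-1}\nu_s(p^s)^T\Big(u-\frac{w^s+w^{s+1}}2\Big)+o(1)\le\xi\zeta+o(1).$$

Adding the two estimates and using convexity yields

$$2A_t\big(\mathcal L(\bar x(\mu^t),u)-f^*\big)\le\tfrac12(\rho^2+G^2B)-\tfrac12(\xi-\zeta)^2+o(1).$$

Maximize over $u$ and compare with Corollary 2. □

### 4.3 Connection with previous results

Table 1 collects the constants. The $s^k$-rule has a strictly smaller asymptotic worst case than Shor's rule, which supports the preference for late solutions in [5]. It exceeds the optimum by the factor $2S/(R+S)$, whatever $k$ is. This factor tends to two as $G^2B/R^2$ grows.

**Table 1** Limit of $A_t$ times the worst-case violation, for harmonic step lengths

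| Convexity weights | Limit | For $\alpha_s=R/(G(s+1))$ |
|---|---|---|
| Shor's rule [9, 12] | $R+S$ | $\approx2.63R$ |
| Equal weights [8, 9] and the $s^k$-rule [5] | $S$ | $\approx1.63R$ |
| Midpoint rule | $(R+S)/2$ | $\approx1.31R$ |
| Best weights, chosen after the run | $(R+S)/2$ | $\approx1.31R$ |

The closest earlier work is that of Zhu et al. [14]. In our setting, their results concern $\theta$ at averages of the $u^s$. For any prescribed step lengths, they prove by a product construction that weights fixed in advance match weights chosen afterwards. The first equality in Theorem 1 is the analogue of that statement. They evaluate the common value asymptotically for two families of step lengths, at the best scale factor. Theorem 1 concerns primal violation, and it gives the value, the weights, and an extremal program for every $t$ and all nonincreasing step lengths.

Several tools come from elsewhere. Proposition 1 is a primal–dual form of [13, Lemma 2.1], in the spirit of [3]. The recursion (10) with constant $P$ appears in [13, 14], and triangular families of subgradients appear in [6, 13, 14]. Reading a worst case from the optimality conditions of a bound is the principle of performance estimation [2]. The new step is Lemma 2, which makes these tools meet exactly without solving (8). Turning a vector by many small projections, as in Proposition 2, is familiar from counterexamples on alternating projections [7].

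## 5 Conclusions and future research

For predetermined nonincreasing step lengths and programs satisfying Assumption 1, problem (8) gives the exact limit of what convexity weights can do for feasibility. For harmonic step lengths, the asymptotic worst case of the $s^k$-rule can be improved by the factor $2S/(R+S)$ and by no more. Averaging it with Shor's rule achieves this improvement.

These are worst-case statements, and the extremal program may depend on $t$. They do not conflict with the poor performance of Shor's rule on the test problems of [5], and we make no claim that the midpoint rule would do well on those problems. We have not determined the exact values for a fixed number of constraints, or for nonmonotone or adaptive step lengths. The lower bound in Proposition 2 also uses a general starting point $u^0\ge0$. The constant of the $s^k$-rule under the restriction $u^0=0$ remains open; by Theorems 1 and 2 it lies between $(R+S)/2$ and $S$.
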